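# Sharp Pinsker inequalities and reverse Chernoff bounds for Poisson processes and point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how well two Poisson point patterns can be told apart when an information divergence between them is prescribed. The intensities are arbitrary sigma-finite measures on a measurable space. For a Rényi divergence of any order $\alpha\in(0,\infty)$, the largest total variation distance is attained on a one-point space, by the test that checks whether the pattern is empty. The corresponding statement for the least Bayes risk holds when $\alpha\ge\frac12$ and the first argument of the divergence has prior probability at least $\frac12$. In particular, the optimal Pinsker inequality for Poisson processes is obtained in explicit form. For equal priors and Chernoff information at most $c$, the least Bayes risk is shown to be asymptotic to $e^{-c}/(2ec)$ as $c\to\infty$.

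**Keywords:** Poisson random measure, Pinsker inequality, total variation distance, Tsallis divergence, Bayes risk, Chernoff information

## 1 Introduction

A basic statistical task for a Poisson point pattern (PP) is to decide which of two intensity measures $\lambda,\mu$ generated it. Leskelä [13], extending work of Liese [14] and others, showed on general measurable spaces that the Rényi divergences of the laws $P_\lambda,P_\mu$ equal Tsallis divergences of the intensities:
$$R_\alpha(P_\lambda\|P_\mu)=T_\alpha(\lambda\|\mu),\qquad \alpha>0. \tag{1.1}$$
The error of an optimal test has no comparable formula. This raises the question of exactly how small that error can be, given the value of (1.1).

For unrestricted probability measures the answer is known. Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ was brought to its optimal form in [4], and other divergences are treated in [5, 6]. These bounds are attained by Bernoulli laws, because an observation can be replaced by the outcome of a test. That replacement leaves the Poisson family, so the resulting bounds need not be sharp for Poisson PPs. The same applies to the standard Hellinger bound for Poisson PPs [14, 16].

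More specific results concern one dimension or hold up to constants. Adell and Jodrá [2] computed the total variation distance of two Poisson distributions. Takeoka and Sasaki [21], in designing an optical receiver, optimised the error of a single on/off photon count. Their computation is the one-point problem (3.1) below for order $\frac12$ and equal priors. Estimates for product measures appear in [9, 20].

A related question concerns the Chernoff information $C$, which gives the error exponent for repeated samples from a fixed pair of laws [3]. For Poisson vectors it governs community detection [1], [13, Section 6.2]. The lower bounds on the error in [1, 19, 22] involve additional information, such as a scaling regime or control of the log-likelihood ratio. For general laws some such information is necessary, since the error can be of order $e^{-2C}$.

### 1.1 Main contributions

Theorem 3.3 gives the largest total variation distance between Poisson PPs with a prescribed Rényi divergence, for every order $\alpha\in(0,\infty)$. Its Kullback–Leibler case (Theorem 3.4) is the Poisson counterpart of [4], and raises the best Pinsker constant from $2$ to approximately $2.32$. Both follow from Theorem 3.2, which covers a class of $f$-divergences of the intensities and all priors that weakly favour the first hypothesis.

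Theorem 4.1 shows that, uniformly over all pairs of Poisson PPs with finite $C$,
$$C\le-\log(1-\mathrm{TV})\le C+\log C+1+o(1)\qquad\text{as }C\to\infty,$$
and that neither side can be improved.

The proof of Theorem 3.2 studies a worst counterexample, as in comparison arguments for first-order differential equations. The ratios of its two intensities turn out to be smaller than the ratio of the optimal one-point pair. This allows the divergence to be deformed to order $\frac12$, where exponential tilting and a comparison of level sets give a contradiction. The classical derivative formula for Poisson probabilities [10] is used in both steps.

### 1.2 Outline

Section 2 fixes notation. Section 3 presents the Pinsker inequalities, and Section 4 the reverse Chernoff bound. Section 5 gives applications, Section 6 contains the proofs, and Section 7 concludes. An elementary comparison lemma is proved in the appendix.

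## 2 Preliminaries

### 2.1 Poisson PPs

Let $\lambda,\mu$ be sigma-finite measures on a measurable space $S$, with densities $f,g$ relative to a sigma-finite measure $\nu$. The Poisson PP distribution $P_\lambda$ is defined on the sigma-algebra generated by the counts $\eta\mapsto\eta(B)$, as in [11]. For $S=\{1,\dots,n\}$, intensities are identified with vectors $f\in\mathbb R_+^n$, and $P_f=\bigotimes_i\mathrm{Poi}(f_i)$.

### 2.2 Divergences

For a convex function $\varphi\colon(0,\infty)\to\mathbb R_+$ with $\varphi(1)=0$, define
$$D_\varphi(\lambda\|\mu)=\int_S d_\varphi(f,g)\,d\nu,\qquad d_\varphi(x,y)=x\varphi(y/x),$$
where $d_\varphi(0,y)=y\varphi'(\infty)$, $d_\varphi(x,0)=x\varphi(0+)$, and $0\cdot\infty=0$. The function $d_\varphi$ is convex, positively homogeneous, and lower semicontinuous. The *Tsallis divergence* $T_\alpha$ corresponds to
$$\varphi_\alpha(q)=\frac{\alpha+(1-\alpha)q-q^{1-\alpha}}{1-\alpha},\qquad \varphi_1(q)=q-1-\log q.$$
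In particular, $\varphi_{1/2}(q)=(\sqrt q-1)^2$, and $T_1(\lambda\|\mu)=\mathrm{KL}(P_\lambda\|P_\mu)$ by (1.1). The *Chernoff information* is
$$C(\lambda,\mu)=\sup_{0<\alpha<1}(1-\alpha)T_\alpha(\lambda\|\mu).$$

### 2.3 Testing errors

For $\gamma\ge1$, let
$$\mathcal E_\gamma(\lambda,\mu)=\inf_A\,\{\gamma P_\lambda(A)+P_\mu(A^c)\}.$$
Then $\mathcal E_\gamma/(1+\gamma)$ is the Bayes risk for prior odds $\gamma:1$ in favour of $\lambda$, and $\mathcal E_1=1-\mathrm{TV}(P_\lambda,P_\mu)$. By (1.1), the classical Hellinger and Chernoff bounds read
$$1-\sqrt{1-e^{-T_{1/2}(\lambda\|\mu)}}\ \le\ \mathcal E_1(\lambda,\mu)\ \le\ e^{-C(\lambda,\mu)}. \tag{2.1}$$

## 3 Pinsker inequalities for Poisson PPs

Section 3.1 states the general bound on Bayes risks, and Section 3.2 specialises it to total variation distances.

### 3.1 Bayes risks

A convex $C^2$ function $\varphi$ as above is called *admissible* if $\varphi/\varphi_{1/2}$ is nonincreasing on $(0,\infty)\setminus\{1\}$ and has a positive limit at infinity.

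**Proposition 3.1.** *The function $\varphi_\alpha$ is admissible for every $\alpha\ge\frac12$.*

*Proof.* Both $\varphi_\alpha$ and $\varphi_{1/2}$ vanish at $1$ together with their derivatives, and $\varphi_\alpha''/\varphi_{1/2}''=2\alpha q^{1/2-\alpha}$ is nonincreasing. Two applications of the monotone l'Hôpital rule show that $\varphi_\alpha/\varphi_{1/2}$ is nonincreasing on each side of $1$. This ratio tends to $2\alpha$ at $1$, and to $1$ at infinity. ∎

Consider testing $\mathrm{Poi}(x)$ against $\mathrm{Poi}(y)$ by accepting the former when the count is zero. The least error of such a test under a divergence constraint is
$$\rho_\varphi(\gamma,t)=\inf\{\gamma(1-e^{-x})+e^{-y}\colon\ 0\le x\le y,\ d_\varphi(x,y)\le t\}. \tag{3.1}$$

**Theorem 3.2.** *Let $\varphi$ be admissible and $\gamma\ge1$. All sigma-finite intensity measures satisfy*
$$\mathcal E_\gamma(\lambda,\mu)\ \ge\ \rho_\varphi\big(\gamma,D_\varphi(\lambda\|\mu)\big). \tag{3.2}$$
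*For each $t\in\mathbb R_+$, equality holds for a pair on a one-point space with $D_\varphi(\lambda\|\mu)=t$.*

*Proof.* Sections 6.1–6.3. ∎

### 3.2 Total variation distances

**Theorem 3.3.** *Let $\alpha\in(0,\infty)$ and $t\in\mathbb R_+$. The maximum of $\mathrm{TV}(P_\lambda,P_\mu)$ over all measurable spaces and all sigma-finite intensities with $R_\alpha(P_\lambda\|P_\mu)\le t$ equals*
$$\max\{|e^{-x}-e^{-y}|\colon\ x,y\ge0,\ d_{\varphi_\alpha}(x,y)\le t\}.$$

*Proof.* For $\alpha\ge\frac12$, the upper bound and its attainment follow from (1.1), Proposition 3.1, and Theorem 3.2 with $\gamma=1$. For $\alpha<\frac12$, exchange $\lambda$ and $\mu$ using $(1-\alpha)T_\alpha(\lambda\|\mu)=\alpha T_{1-\alpha}(\mu\|\lambda)$. Conversely, $\mathrm{TV}(\mathrm{Poi}(x),\mathrm{Poi}(y))\ge|e^{-x}-e^{-y}|$. ∎

**Theorem 3.4.** *For $q>1$, let*
$$x(q)=\frac1{q-1}\log\frac{q\log q}{q-1},\qquad t(q)=x(q)\,(q-1-\log q).$$
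*Then $t(q)$ increases from $0$ to $\infty$. Any Poisson PP distributions with $\mathrm{KL}(P_\lambda\|P_\mu)\le t(q)$ satisfy*
$$\mathrm{TV}(P_\lambda,P_\mu)\le e^{-x(q)}-e^{-qx(q)},$$
*with equality for $\mathrm{Poi}(x(q))$ and $\mathrm{Poi}(qx(q))$. The largest constant $K$ such that $\mathrm{KL}\ge K\,\mathrm{TV}^2$ for all pairs of Poisson PP distributions is*
$$K=\inf_{0\le x<y}\frac{x\log(x/y)+y-x}{(e^{-x}-e^{-y})^2}.$$

*Proof.* Apply Theorem 3.2 and Lemma 6.2 with $\varphi=\varphi_1$ and $\gamma=1$. In this case the function $M$ of that lemma equals $q\log q/(q-1)$. ∎

**Remark 3.5.** Numerical evaluation gives $K\approx2.32$, at $(x,y)\approx(0.11,1.03)$. As $q\downarrow1$, we have $t(q)\sim(q-1)^2/4$ and $e^{-x(q)}-e^{-qx(q)}\sim(q-1)/(2\sqrt e)$. Hence $\mathrm{KL}\ge(e-o(1))\,\mathrm{TV}^2$ uniformly as $\mathrm{KL}\to0$, and the constant $e$ is optimal.

## 4 A reverse Chernoff bound

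The next result identifies the largest possible loss in the Chernoff bound when the Chernoff information is large.

**Theorem 4.1.** *For each fixed $\gamma\ge1$,*
$$\inf\{\mathcal E_\gamma(\lambda,\mu)\colon C(\lambda,\mu)\le c\}=(1+o(1))\,\frac{e^{-c}}{e\,c}\qquad\text{as }c\to\infty,$$
*where the infimum is over all measurable spaces and sigma-finite intensities. Moreover, there is a universal constant $c_0>0$ such that*
$$\frac{c_0\,e^{-C(\lambda,\mu)}}{1+C(\lambda,\mu)}\ \le\ 1-\mathrm{TV}(P_\lambda,P_\mu)\ \le\ e^{-C(\lambda,\mu)}. \tag{4.1}$$

*Proof.* Section 6.4. ∎

**Remark 4.2.** The upper bound in (4.1) is attained by mutually singular intensities of equal finite mass. The lower bound fails for general probability measures: Bernoulli laws with means $p$ and $1-p$ have $1-\mathrm{TV}\sim\frac12e^{-2C}$ as $p\to0$.

## 5 Applications

### 5.1 Marked and compound Poisson processes

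A marked Poisson PP with intensity $\lambda$ and mark kernel $Q$ is a Poisson PP with intensity $\lambda\otimes Q$. A compound Poisson process is a measurable function of such a pattern. All the above lower bounds on testing errors therefore apply to both models, in terms of the divergences of the product intensities. The latter are computed in [13, Section 3.5].

### 5.2 Poisson vectors of varying dimension

The analysis of block models in [1] leads to $n$ tests between two Poisson vectors, and to the question of whether the expected number of errors vanishes. Take equal priors, let the dimension and the means depend arbitrarily on $n$, and denote the Chernoff information by $C_n$. By (4.1), the expected number of errors of the optimal tests tends to zero if $C_n-\log n\to\infty$. It tends to infinity if $C_n-\log n+\log\log n\to-\infty$. Theorem 4.1 and Remark 4.2 show that this window of width $\log\log n$ cannot be narrowed using $C_n$ alone.

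## 6 Proofs

Section 6.1 contains two reductions. Section 6.2 proves (3.2) for $\varphi_{1/2}$, and Section 6.3 extends it to all admissible functions. Section 6.4 proves Theorem 4.1.

### 6.1 Finite spaces and the one-point problem

**Lemma 6.1.** *Given $\lambda,\mu,\gamma$ and $\varepsilon>0$, there exist $n$ and $f,g\in\mathbb R_+^n$ such that $\mathcal E_\gamma(f,g)\le\mathcal E_\gamma(\lambda,\mu)+\varepsilon$ and $D_\varphi(f\|g)\le D_\varphi(\lambda\|\mu)$ for every $\varphi$ as in Section 2.2.*

*Proof.* Consider events determined by the counts in finitely many disjoint sets $B_1,\dots,B_n$ of finite $(\lambda+\mu)$-measure. These events form an algebra, which by sigma-finiteness generates the sigma-algebra of point patterns. A nearly optimal test can thus be approximated in $(P_\lambda+P_\mu)$-measure by such an event. Take $f_i=\lambda(B_i)$ and $g_i=\mu(B_i)$. Jensen's inequality and homogeneity bound $d_\varphi(f_i,g_i)$ by the contribution of $B_i$ to $D_\varphi(\lambda\|\mu)$. ∎

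Since $\rho_\varphi$ is nonincreasing in $t$, it suffices to prove (3.2) for vectors. For vectors, $\mathcal E_\gamma(f,g)$ is continuous in $(f,g,\gamma)$, because $\mathrm{TV}(P_f,P_{f'})\le\sum_i|f_i-f_i'|$. For $A\subset\mathbb Z_+^n$, termwise differentiation gives
$$\Delta_i(h):=\frac{\partial}{\partial h_i}P_h(A)=P_h(A_i)-P_h(A),\qquad A_i=\{z\colon z+e_i\in A\}. \tag{6.1}$$

Multiplying an admissible $\varphi$ by a constant, we assume from now on that $\varphi'(\infty)=1$. Then $\varphi\ge\varphi_{1/2}$, and the choice $x=0$ shows that $\rho_\varphi(\gamma,t)\le e^{-t}$. Also $\rho_\varphi(\gamma,0)=1$, attained at $x=y=0$.

For $0<t<\infty$, a minimising sequence in (3.1) has bounded $x$ because $\rho_\varphi<1$, and hence bounded $y$. The infimum is therefore attained. A minimiser satisfies $d_\varphi(x,y)=t$, since otherwise $y$ could be increased. Thus the equality statement of Theorem 3.2 follows from (3.2).

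**Lemma 6.2.** *Let $\varphi$ be admissible with $\varphi''>0$, and assume that $M(q)=q-\varphi(q)/\varphi'(q)$ tends to infinity with $q$. For $0<t<\infty$, problem (3.1) has a unique minimiser $(x_*,y_*)$. The ratio $q_*=y_*/x_*$ is the unique solution in $(1,\infty)$ of*
$$\log\frac{M(q)}\gamma-t\,\frac{q-1}{\varphi(q)}=0. \tag{6.2}$$
*Furthermore, $\rho_\varphi$ is continuously differentiable, with*
$$\partial_\gamma\rho_\varphi=1-e^{-x_*},\qquad \partial_t\rho_\varphi=-k,\qquad k:=\frac{e^{-y_*}}{\varphi'(q_*)}>0. \tag{6.3}$$

*Proof.* Parametrise the curve $d_\varphi(x,y)=t$ by $x=t/\varphi(q)$ and $y=qx$, where $q=\infty$ corresponds to $x=0$. The derivative of the objective in $q$ is
$$\frac{t\varphi'(q)}{\varphi(q)^2}\big(M(q)e^{-y}-\gamma e^{-x}\big),$$
which has the sign of the left side of (6.2). We have $M'=\varphi\varphi''/(\varphi')^2>0$ and $M(1+)=1$, while $\varphi(q)/(q-1)$ increases from $0$. The left side of (6.2) therefore has a positive derivative and ranges from $-\infty$ to $\infty$. This proves uniqueness, and the implicit function theorem shows that $q_*$ is $C^1$ in the parameters. By stationarity, the derivatives of $\rho_\varphi$ can be computed with $q=q_*$ held fixed. Using $\gamma e^{-x_*}=M(q_*)e^{-y_*}$, we obtain (6.3). ∎

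### 6.2 Order one half

We prove (3.2) for $\varphi=\varphi_{1/2}$, writing $\rho=\rho_\varphi$. For $r>0$ with $r\ne1$ and $s\in[0,1]$, define
$$u_r(s)=\frac{1-s+sr^2-r^{2s}}{(r-1)^2},\qquad v_r(s)=\frac{r^s-1}{r-1}, \tag{6.4}$$
and
$$\tau(r)=\frac{r-1}{r+1}\log\frac r\gamma,\qquad J(r)=(r-1)\Big(\frac1\gamma-\frac1r\Big).$$
Both $\tau$ and $J$ increase strictly from $0$ to $\infty$ on $[\gamma,\infty)$, and $J(\gamma/r)=J(r)$. Here $M(q)=\sqrt q$, so Lemma 6.2 shows that $r_*=\sqrt{q_*}$ exceeds $\gamma$ and satisfies
$$t=\tau(r_*),\qquad e^{-x_*}-e^{-y_*}=kJ(r_*). \tag{6.5}$$

We also need the identity
$$2\tau(R)\int_0^1\gamma^{s-1}e^{\tau(R)u_R(s)}\,dv_R(s)=J(R),\qquad R>\gamma. \tag{6.6}$$
To check it, put $x=\tau(R)/(R-1)^2$, so that $x(R^2-1)=\log(R/\gamma)$. The left side then equals
$$\frac{R-1}\gamma\int_0^1 2x(\log R)R^{2s}e^{x-xR^{2s}}\,ds=\frac{R-1}\gamma\Big(1-\frac\gamma R\Big).$$

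(i) *A worst counterexample.* Suppose that (3.2) fails in dimension $n$. Write $t=\sum_i(\sqrt{f_i}-\sqrt{g_i})^2$. There is a $\delta>0$ such that, for all small $\varepsilon>0$, the function
$$\mathcal E_\gamma(f,g)-\rho(\gamma,t)+\delta\gamma+\varepsilon\sum_i(f_i+g_i) \tag{6.7}$$
takes a negative value on $\mathbb R_+^{2n}\times[1,\infty)$. It is lower semicontinuous and coercive, so it has a minimiser $(f,g,\gamma)$. Negativity and $\rho\le e^{-t}$ give $\gamma\le1/\delta$ and $0<t\le\log(1/\delta)$.

If $f_i=g_i>0$, replacing both by zero lowers (6.7). If exactly one of $f_i,g_i$ is zero, raising it to a small $z$ lowers $-\rho$ by an amount of order $\sqrt z$, and changes the other terms by $O(z)$. Neither case can therefore occur. After deleting coordinates with $f_i=g_i=0$, all entries are positive and $r_i=\sqrt{g_i/f_i}\ne1$.

Let $A=\{dP_g/dP_f>\gamma\}$. Replacing $\mathcal E_\gamma$ in (6.7) by the error of the fixed test $A$ yields an upper bound that is tight at the minimiser. The same point thus minimises this differentiable upper bound. By (6.1) and (6.3),
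$$\gamma\Delta_i(f)=k(r_i-1)-\varepsilon,\qquad \Delta_i(g)=k(1-1/r_i)+\varepsilon. \tag{6.8}$$
If $\gamma>1$, we also have $P_f(A)=1-e^{-x_*}-\delta$.

Put $G=P_g(A)-P_f(A)=1-\mathcal E_\gamma+(\gamma-1)P_f(A)$. By (6.5), $kJ(r_*)=1-\rho+(\gamma-1)(1-e^{-x_*})$. Therefore
$$G-kJ(r_*)=\rho-\mathcal E_\gamma-(\gamma-1)\delta\ \ge\ \delta. \tag{6.9}$$
Since $G\le\sqrt t$ by (2.1), it follows that $t\ge\delta^2$. Hence $(\gamma,t)$ stays in a compact subset of $[1,\infty)\times(0,\infty)$ as $\varepsilon\to0$, and $\xi=\sqrt{\varepsilon/k}$ tends to zero. We assume that $\xi\le\frac12$.

(ii) *Bounds on the ratios.* The set $A_i=\{dP_g/dP_f>\gamma/r_i^2\}$ is an upper level set of the likelihood ratio, so $P_g(A_i)\ge P_f(A_i)$. By (6.8), this gives $kJ(r_i)\le G+2\varepsilon$. Define $R>\gamma$ by
$$kJ(R)=G+2\varepsilon.$$
Then $1/R\le\gamma/R\le r_i\le R$ for all $i$. By (6.5) and (6.9), $\tau(R)>t$.

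The test $A$ is at least as good as $A_i$, so $\gamma\Delta_i(f)\ge\Delta_i(g)$. With $z_i=1-\min(r_i,1/r_i)$, this reads
$$\frac{z_i^2}{1-z_i}=\frac{(r_i-1)^2}{r_i}\ge2\xi^2.$$
Hence $z_i\ge\xi$, so that $\varepsilon\le k\xi z_i$. Now (6.8) yields
$$\gamma|\Delta_i(f)|\le(1+\xi)k|r_i-1|,\qquad |\Delta_i(g)|\le(1+\xi)k|r_i-1|/r_i. \tag{6.10}$$

(iii) *Exponential tilting.* The weights $w_i=f_i(r_i-1)^2/t$ sum to one. Let $u=\sum_iw_iu_{r_i}$, $v=\sum_iw_iv_{r_i}$, and $h_s=f^{1-s}g^s$. The probability mass functions satisfy $P_{h_s}=e^{tu(s)}P_f^{1-s}P_g^s$. Since $A$ and $A_i$ are nested, $|\Delta_i(h)|=P_h(A\triangle A_i)$. Hölder's inequality and (6.10) give
$$|\Delta_i(h_s)|\le(1+\xi)k\,e^{tu(s)}\gamma^{s-1}|r_i-1|\,r_i^{-s}.$$
The $i$th coordinate of $dh_s/ds$ is $2f_ir_i^{2s}\log r_i$. Integrating the derivative of $P_{h_s}(A)$ over $[0,1]$, we find that
$$G\le2(1+\xi)kt\int_0^1\gamma^{s-1}e^{tu(s)}\,dv(s).$$
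By Lemma A.1, the integral does not decrease when $(u,v)$ is replaced by $(u_R,v_R)$. Next replace $t$ in the exponent by the larger number $\tau(R)$, and apply (6.6). This gives
$$G\le(1+\xi)\,\frac t{\tau(R)}\,(G+2\varepsilon). \tag{6.11}$$

(iv) *Conclusion.* Let $\varepsilon\to0$ along a sequence for which $(\gamma,t,G)$ converges. Then $k,r_*,R$ converge as well. By (6.9), the limits satisfy $G\ge\delta$ and $R>r_*$, so that $t<\tau(R)$. This contradicts the limit of (6.11). ∎

### 6.3 Proof of Theorem 3.2

For $\omega\in[0,1)$, let
$$\varphi^\omega=(1-\omega)\varphi_{1/2}+\omega\varphi,$$
and write $D^\omega,\rho^\omega$ for the associated quantities. The function $\varphi^\omega$ is admissible and has a positive second derivative. For $q>1$ it satisfies $(\varphi^\omega)'\le1$ and $q(\varphi^\omega)'-\varphi^\omega\ge(1-\omega)(\sqrt q-1)$, so Lemma 6.2 applies. The proof of that lemma also gives joint continuous differentiability in $(\omega,\gamma,t)$. For fixed $q$, the one-point objective depends on $(\omega,t)$ only through $t/\varphi^\omega(q)$. Hence
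$$\partial_\omega\rho^\omega=kt\,\beta(q_*),\qquad \beta=\frac{\varphi-\varphi_{1/2}}{\varphi^\omega}. \tag{6.12}$$
The function $\beta$ is nonincreasing in $q$, being an increasing function of $\varphi/\varphi_{1/2}$.

(i) *A worst counterexample.* Suppose that (3.2) fails in dimension $n$ for $\varphi^{\omega_0}$, where $\omega_0<1$. For a small $\varepsilon>0$, the function
$$\mathcal E_\gamma(f,g)-\rho^\omega\big(\gamma,D^\omega(f\|g)\big)+\varepsilon\Big(\gamma+\omega+\sum_i(f_i+g_i)\Big) \tag{6.13}$$
takes a negative value on $\mathbb R_+^{2n}\times[1,\infty)\times[0,\omega_0]$. It is coercive. It is also lower semicontinuous, because $D^\omega$ is jointly lower semicontinuous, while $\rho^\omega$ is jointly upper semicontinuous and nonincreasing in $t\in[0,\infty]$.

Take a minimiser. Negativity implies that $t=D^\omega(f\|g)$ lies in $(0,\infty)$, and Section 6.2 implies that $\omega>0$. As before, fix an optimal test $A$ and differentiate with $A$ held fixed.

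(ii) *Varying the prior.* Since $\gamma$ can be increased, $P_f(A)\ge1-e^{-x_*}-\varepsilon$. Negativity of (6.13) gives $\mathcal E_\gamma<\rho^\omega-\varepsilon\gamma$. Together these imply
$$P_g(A^c)=\mathcal E_\gamma-\gamma P_f(A)<e^{-y_*}.$$

(iii) *Varying the intensities.* Consider a coordinate with $g_i>f_i$, and put $q_i=g_i/f_i\in(1,\infty]$. Stationarity in $g_i$, together with (6.1), (ii), and (6.3), gives
$$k(\varphi^\omega)'(q_i)+\varepsilon=\Delta_i(g)\le P_g(A^c)<e^{-y_*}=k(\varphi^\omega)'(q_*).$$
Thus $q_i<q_*$. The same inequality is trivial when $g_i<f_i$.

(iv) *Varying the divergence.* Coordinates with $f_i=g_i$ contribute nothing to $D^\omega$. Since $\beta$ is nonincreasing, (iii) gives
$$\partial_\omega D^\omega(f\|g)=\sum_{i\colon f_i\ne g_i}\beta(q_i)\,d_{\varphi^\omega}(f_i,g_i)\ \ge\ t\,\beta(q_*),$$
where $\beta(0)$ means $\beta(0+)$. By (6.3) and (6.12), the derivative of (6.13) in $\omega$ equals
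$$k\big(\partial_\omega D^\omega(f\|g)-t\beta(q_*)\big)+\varepsilon>0.$$
Decreasing $\omega$ therefore lowers (6.13), a contradiction. Hence (3.2) holds for every $\varphi^\omega$ with $\omega<1$.

(v) *The limit $\omega\to1$.* Let $t=D_\varphi(f\|g)$. Since $\omega\varphi\le\varphi^\omega\le\varphi$, we obtain $\mathcal E_\gamma(f,g)\ge\rho_\varphi(\gamma,t/\omega)$. If $(x,y)$ is feasible in (3.1) for $t/\omega$, then $(\omega x,\omega y)$ is feasible for $t$. This scaling raises the objective by at most $e^{-\omega y}-e^{-y}\le1-\omega$. Thus $\mathcal E_\gamma(f,g)\ge\rho_\varphi(\gamma,t)-(1-\omega)$, and (3.2) follows as $\omega\to1$. ∎

### 6.4 Proof of Theorem 4.1

Write $x_-=\max(-x,0)$. We use three known facts. The first two concern a centred compound Poisson variable $X$ with a finitely supported Lévy measure $\Pi$.

- The Mecke equation [11, Theorem 4.1] gives, for Lipschitz $F$, the covariance identity (compare [7])
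$$E[XF(X)]=\int x\,E[F(X+x)-F(X)]\,\Pi(dx). \tag{6.14}$$
- Marcus and Rosiński [15, Theorem 1.1] proved that $E|X|\ge l/4$, where $l$ solves $\int\min(x^2/l^2,|x|/l)\,\Pi(dx)=1$. Hence
$$\int\min(x^2,z|x|)\,\Pi(dx)\le z^2\qquad\text{for all }z\ge8EX_-. \tag{6.15}$$
- A weak limit of infinitely divisible laws is infinitely divisible, and the Lévy measures converge against bounded continuous functions vanishing near zero [17, Theorem 8.7].

(i) *An extremal family.* Fix $\varepsilon>0$. Take $y=c+1+\log c-\varepsilon$ and $x=e^{-y}/y$, and put $z=\log(y/x)=y+2\log y$. The Chernoff information of $\mathrm{Poi}(x)$ and $\mathrm{Poi}(y)$ is at most
$$x+y-y\min_{s\ge0}(s+e^{-zs})=x+y-\frac yz(1+\log z)=y-1-\log y+o(1),$$
which is below $c$ for large $c$. Moreover, $\mathcal E_\gamma\le\gamma x+e^{-y}\sim e^{\varepsilon}e^{-c}/(ec)$. Since $\varepsilon$ is arbitrary, this proves the asymptotic upper bound.

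(ii) *Tilting.* For the lower bound it suffices to take $\gamma=1$. Suppose that it fails. By Lemma 6.1, there are $\delta<1/e$ and a sequence of vector pairs with $C(f,g)\le c\to\infty$ and $ce^c\mathcal E_1(f,g)<\delta$. All limits below are along this sequence.

Adding a small constant to all entries does not increase $C$, so we may assume that the entries are positive. Multiplying both vectors by a factor greater than one does not increase $\mathcal E_1$, because thinning recovers the original pair. We may therefore also assume that $C(f,g)=c$.

Let $s\in(0,1)$ maximise $\sum_i(sf_i+(1-s)g_i-f_i^sg_i^{1-s})$. By symmetry, assume that $s\ge\frac12$. Put $\kappa=s/(1-s)\ge1$ and $h=f^sg^{1-s}$, and take expectations under $P_h$. Stationarity in $s$ shows that
$$X=(1-s)\log(dP_f/dP_g)$$
is a centred compound Poisson variable. Denote its Lévy measure by $\Pi$. We have $dP_f/dP_h=e^{X-c}$ and $dP_g/dP_h=e^{-\kappa X-c}$. With $\psi(x)=e^x-1-x$ and $W(x)=\min(e^x,e^{-\kappa x})$, it follows that
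$$\int\psi(x)\,\Pi(dx)=\int\psi(-\kappa x)\,\Pi(dx)=c,\qquad w:=EW(X)=e^c\mathcal E_1\le\delta/c. \tag{6.16}$$

Write $L=\log c$, $m=EX_-=EX_+$, and $\langle x\rangle=\max(x,-\kappa x)$. For each fixed $\varepsilon\in(0,1)$, (6.16) and Markov's inequality imply
$$\int_{\langle x\rangle>(1+\varepsilon)L}\langle x\rangle^2\,\Pi(dx)\le2c\sup_{z\ge(1+\varepsilon)L}\frac{z^2}{\psi(z)}\to0, \tag{6.17}$$
$$P\big(-(1-\varepsilon)L\le X\le(1-\varepsilon)L/\kappa\big)\le wc^{1-\varepsilon}\to0. \tag{6.18}$$

(iii) *An upper bound on $m$.* Apply (6.14) with $F(x)=\int_0^xW$. The left side is at least $(1+\kappa^{-1})m-1$.

Since $W(X+x)\le W(X)e^{\langle x\rangle}$, the integrand on the right is at most $w\langle x\rangle(e^{\langle x\rangle}-1)$ for $x>0$, and at most $\kappa^{-2}$ times this expression for $x<0$. It is also at most $2|x|$. Use the first bounds for $\langle x\rangle\le(1+\varepsilon)L$, together with $z(e^z-1)\le(z+2)\psi(z)$ for $z\ge0$. Use the last bound and (6.17) elsewhere. By (6.16),
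$$(1+\kappa^{-1})m\le(1+\kappa^{-2})\big((1+\varepsilon)L+2\big)\delta+1+o(1).$$
Hence $\limsup m/L\le\delta$.

(iv) *A limiting law.* By (6.15) with $z=8L$ and (6.17), $EX^2\le64L^2+o(1)$. Along a subsequence, $1/\kappa\to\vartheta\in[0,1]$, and $X/L$ converges in law to a centred infinitely divisible variable $Y$ with
$$EY_-\le\delta<1/e. \tag{6.19}$$
By (6.17), the Lévy measure of $Y$ is supported in $[-\vartheta,1]$. By (6.18), $P(-1<Y<\vartheta)=0$.

We claim that $P(Y<0)>0$. Otherwise $P(X\le-L/2)\to0$, and (6.18) gives $P(X\le L/(2\kappa))\to0$. Then $m=EX_+\ge L/(4\kappa)$ eventually. Apply (6.14) with $F(x)=\min(x,0)$, followed by (6.15) with $z=8m$, and (6.17). This yields
$$EX_-^2\le\int_{x>0}x\min(x,m)\,\Pi(dx)+\int_{x<0}x^2\,\Pi(dx)\le64m^2+o(\kappa^{-2})\le65m^2.$$
The Cauchy–Schwarz inequality now gives $P(X<0)\ge1/65$, a contradiction.

(v) *Identifying the limit.* The support of $Y$ avoids $(-1,\vartheta)$ and contains points on both sides of this interval. Hence $Y$ is nondegenerate and has no Gaussian component.

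Let $y\ne0$ belong to the support of its Lévy measure. The support of $Y$ is closed under adding $y$, as is seen by splitting off a compound Poisson summand with jumps near $y$. Repeated steps of size $y$ must cross the interval without entering it, so $|y|\ge1+\vartheta$. Since $y\in[-\vartheta,1]$, this forces $y=1$ and $\vartheta=0$.

Therefore $Y$ has the law of $N_j-j$, where $N_j\sim\mathrm{Poi}(j)$. Its support reaches $(-\infty,-1]$, so $j\ge1$. Jensen's inequality gives $EY_-\ge E(N_1-1)_-=1/e$, contradicting (6.19). This proves the asymptotic formula.

The formula implies the lower bound in (4.1) for large $C$. For bounded $C$, it follows from (2.1) and $T_{1/2}\le2C$. ∎

## 7 Conclusions

Among Poisson PPs with a prescribed Rényi divergence of any positive finite order, a single Poisson count attains the largest total variation distance. Single counts also attain, asymptotically, the largest loss in the Chernoff bound.

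Two questions are left open. Theorem 3.2 does not give the least Bayes risk when $\alpha>\frac12$ and the prior favours the second argument of the divergence, or in the mirror case with $\alpha<\frac12$. Theorem 4.1 does not give the exact least risk at a fixed finite Chernoff information.

## Appendix A. Elementary analysis

Recall the functions $u_r,v_r$ from (6.4).

**Lemma A.1.** *Let $R>1$, let $r_1,\dots,r_n\in[1/R,R]\setminus\{1\}$, and let $w_i\ge0$ sum to one. Put $u=\sum_iw_iu_{r_i}$ and $v=\sum_iw_iv_{r_i}$. Then for all $t>0$ and $\gamma\ge1$,*
$$\int_0^1\gamma^se^{tu(s)}\,dv(s)\le\int_0^1\gamma^se^{tu_R(s)}\,dv_R(s).$$

*Proof.* Let $V,V_R$ be the probability measures on $[0,1]$ with distribution functions $v,v_R$. By integrating over level sets, it suffices to show that
$$V\{u\ge\ell\}\le V_R\{u_R\ge\ell\} \tag{A.1}$$
for every nonincreasing affine function $\ell$.

(i) *Three properties.* Each $u_r$ is strictly concave, with $u_r(0)=u_r(1)=0$, $u_r(\frac12)=\frac12$, and $u_r(1-s)=u_{1/r}(s)$.

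First, $v\ge v_R$, because $v'/v_R'$ is nonincreasing.

Second, $2u_r(\frac{a+b}2)-u_r(a)-u_r(b)=(v_r(b)-v_r(a))^2$. Jensen's inequality then gives
$$(v(b)-v(a))^2\le2u\big(\tfrac{a+b}2\big)-u(a)-u(b), \tag{A.2}$$
with equality for $(u_R,v_R)$.

Third, if $\frac12\le m<1$ and $p=u(m)/u_R(m)$, then
$$pu_R\le u\ \text{ on }[0,m],\qquad pu_R\ge u\ \text{ on }[m,1],\qquad p\le1. \tag{A.3}$$
Indeed, $u''/u_R''$ is nonincreasing, so $u-pu_R$ is first concave and then convex. It vanishes at $0$, $m$, and $1$, which gives the two comparisons. Evaluating at $\frac12$ gives $p\le1$. Property (A.3) also holds for $s\mapsto u(1-s)$, which has the same form as $u$.

(ii) *Chords.* Suppose that $\ell=u$ at two points $a<b$ of $[0,1]$, so that $\{u\ge\ell\}=[a,b]$. Put
$$m=\tfrac{a+b}2,\qquad d=\tfrac{b-a}2,\qquad \hat m=\max(m,1-m),\qquad p=\frac{u(m)}{u_R(\hat m)}.$$
Define $\hat\ell(s)=\ell(s-\hat m+m)\ge\ell(s)$ and $\chi=pu_R-\hat\ell$. Then $\chi(\hat m)=u(m)-\ell(m)>0$. We claim that
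$$p\le1,\qquad \chi(\hat m-d)\le0\le\chi(\hat m+d).$$
For $m\ge\frac12$ this is (A.3). For $m<\frac12$, the reflected form of (A.3) gives $p\le1$, as well as $\chi(\hat m-d)\le\ell(b)-\ell(a)\le0$ and $\chi(\hat m+d)\ge\ell(a)-\ell(b)\ge0$.

Concavity of $u$ gives $\ell(1)\ge0$, so $\chi(1)\le0$. Thus $\chi$ has zeros $a'\in[\hat m-d,\hat m)$ and $b'\in[\hat m+d,1]$, whose midpoint $m'$ satisfies $m'\ge\hat m$. Since $R>1$, the derivative $\chi'$ is concave. It has mean zero on $[a',b']$, so $\chi'(m')\ge0$. Concavity of $\chi$ then gives $\chi(\hat m)\le\chi(m')$. By (A.2),
$$(v(b)-v(a))^2\le2\chi(\hat m)\le2\chi(m')=p\,(v_R(b')-v_R(a'))^2.$$
On $[a',b']$ we have $u_R\ge pu_R\ge\hat\ell\ge\ell$, and (A.1) follows.

(iii) *Other affine functions.* Inequality (A.1) is trivial if $\ell(0)\le0$ or if $\{u\ge\ell\}$ has zero length. In the only remaining case, $\{u\ge\ell\}=[a,1]$ with $0<a<1$, $u(a)=\ell(a)$, and $\ell(1)<0$.

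Let $\ell_1$ be the affine function that agrees with $u$ at $a$ and $1$. It is nonincreasing, and $\ell_1\ge\ell$ on $[a,1]$. The set $I=\{u_R\ge\ell_1\}$ is an interval containing $1$. If $a\in I$, then $[a,1]\subset\{u_R\ge\ell\}$, and (A.1) follows from $v\ge v_R$. Otherwise $I\subset[a,1]$, so that $I\subset\{u_R\ge\ell\}$, and (A.1) follows from (ii) applied to $\ell_1$. ∎
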